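\documentclass[aps,pra,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ls}{L_{\rm sum}}
\newcommand{\coh}[1]{\ket{\mathsf{c}(#1)}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Quantum Monte Carlo integration and Metropolis-Hastings sampling
without QRAM for factorized log-likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum Monte Carlo integration can accelerate the Metropolis-Hastings algorithm when the log-likelihood contains an average $\Ls(x)=\frac1M\sum_k\ell(k,x)$ over a large classical data set.
The existing method needs quantum random access memory (QRAM), and its advantage disappears if QRAM is replaced by a standard lookup circuit.
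We show that no QRAM is needed when $\ell(k,x)=c_k\braket{a_{k,x}|b_k}$, where $\ket{a_{k,x}}$ and $\ket{b_k}$ are efficiently preparable states given by the model and the data, respectively.
Let $\sigma\ge1$ be the root mean square of the weights $c_k$.
After $\tO(M)$ preprocessing, and with $\tO(M)$ mostly idle qubits, we apply the phase $e^{\ii\Ls(x)}$ coherently in $x$ with $\tO(\sigma)$ amortized operations, counting all gates, measurements and classical instructions.
With $\tO(S)$ qubits, $M/\sigma^2\le S\le M$, the cost is $\tO(\sigma\sqrt{M/S})$.
We prove a matching lower bound, up to logarithms, for $\sigma^2/M\le S\le M/48$, using a black-box model with $O(S+\log M)$ parameter bits.
In gravitational wave parameter estimation, under the waveform assumptions of the existing method, a step of the quantum walk thus costs $\tO(M^{1/2})$ operations without QRAM, or $\tO(M^{2/3})$ if idle qubits are also charged.
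\end{abstract}

\maketitle

\section{Introduction}

\begin{table}[b]
\caption{Cost of finding a credible interval to accuracy $\epsilon$ under Assumptions \ref{ass:chain} and \ref{ass:fact}, omitting logarithmic factors and $\tO(M)$ preprocessing.
Here $J=\bar L^{1/2}/(\Delta_{\rm min}^{1/2}\epsilon)$ (see Sec.~\ref{sec:QSA}), and $\Delta$ is the spectral gap of the target chain.
The first three rows are the query counts in \cite{Miyamoto}.
The other rows count all operations, and the last one also counts idle qubits.
The last column gives the dependence on $M$ in the example of Sec.~\ref{sec:GW}.}
\label{tbl}
\begin{tabular}{l|ccc}
\hline
Method & QRAM & Cost & GW\\
\hline
Classical MH & no & $M/(\Delta\epsilon^2)$ & $M$\\
Quantum MH, exact summation & no & $MJ$ & $M$\\
Quantum MH with QMCI \cite{Miyamoto} & yes & $\sigma J/(\Delta_{\rm min}\epsilon)$ & $M^{1/2}$\\
Proposed, $\tO(M)$ qubits ($\sigma\ge1$) & no & $\sigma J$ & $M^{1/2}$\\
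Proposed, $\tO(S)$ qubits ($M/\sigma^2\le S\le M$) & no & $\sigma\sqrt{M/S}\,J$ & $M/\sqrt S$\\
Proposed, idle qubits charged ($M^{1/4}\le\sigma\le M$) & no & $(\sigma^2M)^{1/3}J$ & $M^{2/3}$\\
\hline
\end{tabular}
\end{table}

Bayesian inference from a large data set is expensive for two reasons.
The Metropolis-Hastings (MH) algorithm takes many steps, and each step evaluates a log-likelihood with many terms.
Quantum walks reduce the number of steps \cite{Szegedy,HarrowWei}.
Miyamoto \cite{Miyamoto} proposed to reduce the cost of a step as well, by estimating
\begin{equation}
\Ls(x)=\frac1M\sum_{k=0}^{M-1}\ell(k,x) \label{eq:Lsum}
\end{equation}
with quantum Monte Carlo integration (QMCI) \cite{Montanaro}.
In gravitational wave (GW) parameter estimation, this lowers the dependence on the data size from $M$ to $M^{1/2}$.

That bound counts queries in which the data index $k$ is in superposition, as do later quantum samplers for finite sums \cite{Ozgul}.
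Such queries are assumed to be answered by quantum random access memory (QRAM) \cite{GLM}.
A circuit that answers one of them from scratch needs $\tilde\Omega(M)$ gates \cite{JaquesRattew}, which is enough to evaluate Eq.~(\ref{eq:Lsum}) exactly.
This is a standard objection to quantum algorithms for classical data, and it leaves open whether the speedup in $M$ exists on a computer with ordinary gates.

Several ways of reducing the cost of data access are known.
The number of non-Clifford gates in a lookup can be reduced to $\tO(\sqrt M)$ \cite{LKS}, or these gates can be moved offline \cite{Cesa}, but the total count stays nearly linear.
Other proposals use a dedicated physical QRAM device \cite{Dalzell,Jain}, or first compress the data to a small coreset \cite{Harrow}.
Many \emph{parallel} lookups can share the cost of one \cite{Beals,Kretschmer,Huggins}, but the steps of a walk are sequential.
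For sequential lookups, Huggins, Khattar and Wiebe \cite{Huggins} obtained a saving of nearly a factor of two from mass-produced resource states, and suggested that specialized tasks might allow more.
Stored copies of a data state can also drive a Hamiltonian evolution \cite{LMR}, but evolution for time $t$ takes order $t^2$ copies \cite{Kimmel}, which cancels a quadratic speedup.

In this paper, we prove that the whole speedup in $M$ can be obtained without QRAM, provided that each term $\ell(k,x)$ is a weighted inner product of a model state and a data state (Assumption \ref{ass:fact}).
The GW likelihood has this form.
With $\sigma\ge1$ the root mean square of the weights, we implement the phase $e^{\ii\Ls(x)}$ with $\tO(\sigma)$ amortized operations and $\tO(M)$ qubits, after $\tO(M)$ preprocessing (Theorem \ref{th:main}).
Up to logarithms, these are the number of queries made by QMCI and the time needed to load a QRAM.
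The dependence on the error is polylogarithmic, so the quantum walk also keeps its speedups in the spectral gap and in the accuracy (Theorem \ref{th:MH}).

We also determine how the cost depends on the number $S$ of available qubits.
For $\max\{M/\sigma^2,\sigma^2/M\}\le S\le M/48$, the worst-case amortized cost over black-box models is
\begin{equation}
\tilde\Theta\big(\sigma\sqrt{M/S}\big).
\end{equation}
The lower bound (Theorem \ref{th:lower}) uses a model with $O(S+\log M)$ parameter bits, and it allows unlimited preprocessing and classical computation.
Table \ref{tbl} summarizes the consequences for credible intervals.

The algorithm rests on one observation.
States that encode the data are cheap to \emph{prepare}, because they can be made in advance in large batches.
The difficulty is to \emph{unprepare} them after they have interacted with $x$.
We therefore encode the data in a bosonic coherent state with amplitude vector $v$, stored in qubits, and displace it by a vector $u$ that encodes the model.
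The displacement produces the phase $-{\rm Im}\langle u,v\rangle$, to which all $M$ data contribute.
If $u$ is real and $v$ is imaginary, the norm of each component of $u+v$ is independent of $x$.
We can then measure the positions of the few particles without learning anything about $x$, and erase them using the data at those positions, read from classical memory.

The ingredients have earlier uses.
Displacement phases underlie trapped-ion gates \cite{Sorensen}.
Uncomputation by measurement appears in \cite{Gidney}, gates driven by weakly entangled states in \cite{Cirac}, and the storage of many weakly excited systems as a short list in \cite{BCG}.
Our contribution is to combine these ideas with parallel lookup into an implementation of QMCI, and to prove that the resulting trade-off is optimal.

Section \ref{sec:prel} fixes the cost model and collects known tools.
Section \ref{sec:alg} presents the algorithm, and Sec.~\ref{sec:lower} proves the lower bound.
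Section \ref{sec:GW} treats GW parameter estimation, and Sec.~\ref{sec:sum} concludes.

\section{Preliminary}\label{sec:prel}

\subsection{Notation and cost model}

We write $[M]_0=\{0,\dots,M-1\}$.
Inner products are antilinear in the first argument.

The computer consists of noiseless qubits and a classical controller, which holds the data in ordinary random access memory.
The controller applies Clifford+$T$ gates and computational basis measurements to qubits of its choice, and its choices may depend on earlier outcomes.
An \emph{operation} is a gate, a measurement, a classical instruction, or a call to one of the data-independent circuits $O_a,O_b$ of Assumption \ref{ass:fact}.
These circuits may be controlled or inverted.
Idle qubits are not charged, except in Corollary \ref{cor:volume}.

The symbol $\tO$ hides factors polynomial in $\log M$, in $\log(2+\sigma)$, in the logarithms of the number of calls and of inverse errors, and in the sizes of a data record and of the states $\ket{a_{k,x}},\ket{b_k}$.
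We describe arithmetic and rotations as exact.
Implementing each of them to error $\eta$ costs a factor ${\rm polylog}(1/\eta)$, which is absorbed in $\tO$.

\begin{definition}
A procedure implements $Q$ calls to a unitary $O$ with error $\delta$ if, for every algorithm that calls $O$ at most $Q$ times, replacing the calls by the procedure changes the final state of the algorithm by at most $\delta$ in trace distance.
The procedure may keep its own qubits between calls.
\end{definition}

The calls may be sequential and adaptive, and their inputs may be entangled with other registers.

\subsection{Quantum Metropolis-Hastings algorithm}\label{sec:QSA}

Let $\Omega\subset\mathbb R^d$ be finite, let $P_0$ be a positive prior, and let $L=\Ls+\ell_0\ge0$ be the negative log-likelihood, where $\ell_0$ is easy to compute.
Put $P_\beta\propto P_0e^{-\beta L}$.
The target is $P=P_1$, and we write $\ket P=\sum_x\sqrt{P(x)}\ket x$.
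For a positive proposal distribution $T$, define
\begin{equation}
z_\beta(x,y)=\log\frac{P_\beta(x)T(x,y)}{P_\beta(y)T(y,x)}
=\beta\big(\Ls(y)-\Ls(x)\big)+z^0_\beta(x,y). \label{eq:z}
\end{equation}
The MH chain accepts a proposal with probability $\min\{1,e^{-z_\beta}\}$.
We use the following conditions, which are adapted from \cite{Miyamoto}.

\begin{assumption}\label{ass:chain}
Points of $\Omega$ have $\tO(1)$ bits.
Circuits of size $\tO(1)$ prepare $\ket{P_0}$, prepare $\sum_y\sqrt{T(x,y)}\ket y$ given $x$, and compute $z^0_\beta$.
For every $\beta\in(0,1]$, the MH chain for $P_\beta$ has absolute spectral gap at least a known $\Delta_{\rm min}$.
We know numbers $\bar L,R\ge2$ with $\mathbb E_{P_0}[L]\le\bar L$, $L\le R$ and $|z_\beta|\le R$.
\end{assumption}

Under this assumption, $\tO$ also hides logarithms of $R$, $\bar L$ and $1/\Delta_{\rm min}$.

The walk operator of \cite[Sec.~III A]{Miyamoto} consists of the proposal circuit, arithmetic, and two uses of a coin rotation or its inverse.
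For an acceptance probability $A$, this rotation is
\begin{equation}
B=\sum_{x,y}\ket{x,y}\bra{x,y}\otimes e^{-\ii\varphi(x,y)Y},\qquad\sin^2\varphi(x,y)=A(x,y), \label{eq:B}
\end{equation}
where $Y$ is the Pauli matrix and $0\le\varphi\le\pi/2$.
The spectral analysis in \cite[Appendix A]{Miyamoto} uses only detailed balance, so it applies to any $A$ with this property.
Quantum simulated annealing then gives the following.

\begin{lemma}[Theorem 10 in \cite{HarrowWei}]\label{lem:QSA}
Suppose that we can prepare $\ket{P_0}$ and have controlled walk operators of reversible chains for $P_\beta$, $\beta\in(0,1]$, with gaps $\Omega(\Delta_{\rm min})$.
With $\tO(\sqrt{\bar L/\Delta_{\rm min}})$ walk steps and other gates, we can find, with probability at least $1-\delta$, a unitary circuit of the same cost that prepares $\ket P$ to error $\epsilon$.
\end{lemma}

\subsection{Parallel lookup and Hamiltonian simulation}

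\begin{lemma}[\cite{Beals}]\label{lem:batch}
Let a classical table have at most $M$ records of $\tO(1)$ bits.
Then $p$ simultaneous coherent lookups can be made with $\tO(p)$ qubits, $\tO(M+p)$ operations and depth $\tO(1+M/p)$.
\end{lemma}

\begin{proof}
For a table of $p$ records held in qubits, the sorting network construction of \cite{Beals} has size $\tO(p)$ and depth $\tO(1)$.
Divide our table into $\lceil M/p\rceil$ parts.
Load each part, apply this construction, and unload it.
Addresses outside the current part are sent to a zero record.
\end{proof}

A unitary \emph{block-encodes} a matrix $H$ if its block between the all-zero states of its ancillas is $H$.

\begin{lemma}[\cite{LowChuang,GSLW}]\label{lem:sim}
Given a block-encoding of a Hermitian $H$ with $\tO(1)$ ancillas, we can implement $e^{\ii tH}$ to error $\eta$ with $O(1+|t|+\log(1/\eta))$ controlled uses of the encoding and its inverse, and $\tO(1)$ further gates per use.
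\end{lemma}

\subsection{Coherent states}

For a finite-dimensional Hilbert space $\mathcal H$, we call $\mathcal F=\bigoplus_{j\ge0}\mathcal H^{\otimes j}$ the space of \emph{lists}, and we call $j$ the length.
The coherent state of $v\in\mathcal H$ is
\begin{equation}
\coh v=e^{-\|v\|^2/2}\bigoplus_{j\ge0}\frac{v^{\otimes j}}{\sqrt{j!}}. \label{eq:coh}
\end{equation}
Let ${\rm ins}_l(u)$ insert the vector $u$ after the first $l$ entries of a list.
On lists of length $j$, define
\begin{equation}
C_u=\frac1{\sqrt{j+1}}\sum_{l=0}^j{\rm ins}_l(u). \label{eq:create}
\end{equation}
Both $C_u$ and $C_u^\dagger$ preserve the symmetric lists, on which they are the bosonic creation and annihilation operators.
There, the displacement $D(u)=\exp(C_u-C_u^\dagger)$ equals $e^{-\|u\|^2/2}e^{C_u}e^{-C_u^\dagger}$.
Since $C_u^\dagger\coh v=\langle u,v\rangle\coh v$, and $e^{C_u}$ replaces $v$ by $u+v$ inside the direct sum in Eq.~(\ref{eq:coh}), we have the standard identity \cite{Glauber}
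\begin{equation}
D(u)\coh v=e^{-\ii\,{\rm Im}\langle u,v\rangle}\coh{u+v}. \label{eq:weyl}
\end{equation}

\section{Proposed algorithm}\label{sec:alg}

\subsection{Factorized log-likelihoods}

\begin{assumption}\label{ass:fact}
The data are classical records $(c_k,d_k)$, $k\in[M]_0$, with $c_k\ge0$, and
\begin{equation}
\ell(k,x)=c_k\braket{a_{k,x}|b_k},\qquad
\sigma:=\Big(\frac1M\sum_kc_k^2\Big)^{1/2}>0.
\end{equation}
Here $\ket{a_{k,x}}$ and $\ket{b_k}$ are unit vectors with real amplitudes in a space $\mathcal K$.
They are prepared by data-independent circuits
\begin{equation}
O_a\ket x\ket k\ket0=\ket x\ket k\ket{a_{k,x}},\qquad
O_b\ket{d_k}\ket0=\ket{d_k}\ket{b_k},
\end{equation}
which use $x$, $k$ and $d_k$ only as controls.
\end{assumption}

The number $\sigma$ bounds the standard deviation of $\ell(\cdot,x)$, so it is a valid choice for the parameter $\sigma$ of \cite{Miyamoto}.
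As in that paper, there is a gain in $M$ when $\sigma$ grows sublinearly.

The assumption covers terms $\ell(k,x)=\xi(k,x)\cdot\tau(d_k)$, where $\xi$ and $\tau$ are efficiently computable real vectors of dimension $\tO(1)$ and $\|\xi\|\le\Lambda$.
We complete $\xi/\Lambda$ to a unit vector with one extra coordinate, normalize $\tau$, and put $c_k=\Lambda\|\tau(d_k)\|$.
Examples are exponential families whose bounded natural parameters follow a computable template, and arbitrary bounded, efficiently computable terms when the data alphabet has constant size.

Our aim is to implement the phase oracle
\begin{equation}
O_L\ket x\ket\theta=e^{\ii\theta\Ls(x)}\ket x\ket\theta,\qquad\theta\in[-1,1].
\end{equation}
Its inverse and its controlled version are obtained by changing $\theta$.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{ass:fact} holds.
For every integer $1\le S\le M$ and every $\delta\in(0,1)$, we can implement $Q$ calls to $O_L$ with error $\delta$, using $\tO(S)$ qubits besides the input register and
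\begin{equation}
\tO\left(M+Q\left(\sigma\sqrt{\frac MS}+\frac MS\right)\right) \label{eq:cost}
\end{equation}
operations, preprocessing included.
For $S=M$ and $\sigma\ge1$, this is $\tO(M+Q\sigma)$.
\end{theorem}

The theorem also gives QMCI in its usual form.
Since $|\Ls|\le\sigma$, phase estimation with the rescaled terms $\ell/\sigma$ and $S=M$ estimates $\Ls(x)$ to accuracy $\epsilon\le\sigma$ with $\tO(\sigma/\epsilon)$ amortized operations.

\subsection{Operations on lists}

From now on, $\mathcal H=\mathbb C^M\otimes\mathcal K$, so an entry of a list consists of an index and an internal state.
Put $t_k=c_k/(\sigma\sqrt M)$.
For an interval $I\subseteq[M]_0$ and a number $g>0$, define
\begin{equation}
v_I=-\ii\sum_{k\in I}t_k\ket k\ket{b_k},\qquad
u_{I,x}=g\sum_{k\in I}\ket k\ket{a_{k,x}}. \label{eq:uv}
\end{equation}
The vector $v:=v_{[M]_0}$ has norm 1, and we call $\coh v$ the \emph{data state}.

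We store a list of length at most $w$ in a counter and $w$ slots, with the unused slots set to zero.
The cutoff $w$ will be logarithmic, and we absorb powers of $w$ in $\tO$.
If $\|y\|\le2$, the part of $\coh y$ of length greater than $w$ has norm at most
\begin{equation}
\sum_{j>w}\frac{2^j}{\sqrt{j!}}=O(2^{-w}). \label{eq:tail}
\end{equation}

\begin{lemma}[Preparation]\label{lem:prep}
We can prepare $S$ data states, each to error $O(2^{-w})$, with $\tO(S)$ qubits, $\tO(M)$ operations and depth $\tO(M/S)$.
\end{lemma}

\begin{proof}
Prepare each counter in the state proportional to $\sum_{j\le w}(-\ii)^j\ket j/\sqrt{j!}$.
It remains to put each of the first $j$ slots in the state $\sum_kt_k\ket k\ket{b_k}$.

The state $\sum_kt_k\ket k$ is prepared one bit at a time, by a rotation whose angle depends on the preceding bits \cite{GroverRudolph}.
The controller computes the $O(M)$ angles in advance.
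For each bit, we look up the angle, rotate, and erase the angle by a second lookup.
We then look up $d_k$, apply $O_b$, and erase $d_k$.
The rotations and $O_b$ are conditioned on the slot being in use.

All $Sw$ slots make these $O(\log M)$ rounds of lookups simultaneously, so Lemma \ref{lem:batch} gives the cost.
Equation (\ref{eq:tail}) gives the error.
\end{proof}

The next two operations do not read the data.

\begin{lemma}[Splitting]\label{lem:split}
Let $I$ be an interval.
Let $y_1,y_2\in\mathcal H$ be supported on indices inside and outside $I$, respectively, with $\|y_1+y_2\|\le1$.
A circuit of size $\tO(1)$, independent of $y_1$ and $y_2$, maps $\coh{y_1+y_2}$ to $\coh{y_1}\coh{y_2}$ with error $O(2^{-w})$.
\end{lemma}

\begin{proof}
For a list of length $j\le w$, compute the string $p\in\{0,1\}^j$ that marks the entries with index in $I$.
Controlled on $p$, move these entries in order to a new list, close the gaps in the old list, and update the counters.
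The component with counters $m$ and $j-m$ is now
\begin{equation}
\frac{e^{-(\|y_1\|^2+\|y_2\|^2)/2}}{\sqrt{j!}}\;
y_1^{\otimes m}\otimes y_2^{\otimes(j-m)}\otimes\sum_{|p|=m}\ket p .
\end{equation}
The normalized sum over $p$ can be prepared from the counters one bit at a time.
The probability of a one is the number of remaining ones divided by the number of remaining positions.
Inverting this preparation replaces the sum by $\binom jm^{1/2}\ket0$, and hence $1/\sqrt{j!}$ by $1/\sqrt{m!(j-m)!}$.
The result is exact for total length at most $w$, and Eq.~(\ref{eq:tail}) bounds the rest.
\end{proof}

\begin{lemma}[Displacement]\label{lem:disp}
If $g^2|I|\le1$, a circuit of $\tO(1)$ operations, controlled by $x$, maps $\coh y$ to $D(u_{I,x})\coh y$ with error $O(2^{-w})$, uniformly in $x$ and in $\|y\|\le1$.
\end{lemma}

The proof is in Appendix \ref{app:disp}.
The following lemma replaces the inverse data query that amplitude estimation would need.

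\begin{lemma}[Erasure]\label{lem:erase}
If $g^2|I|\le1$, we can perform the map
\begin{equation}
\sum_x\ket x\ket{\phi_x}\coh{u_{I,x}+v_I}\longmapsto\sum_x\ket x\ket{\phi_x} \label{eq:erase}
\end{equation}
with error $O(2^{-w})$ and $\tO(1)$ operations.
Here the $\ket{\phi_x}$ are arbitrary vectors of other registers with $\sum_x\|\phi_x\|^2=1$.
The procedure reads at most $w$ records, all at classical addresses.
\end{lemma}

\begin{proof}
The component of $u_{I,x}+v_I$ with index $k\in I$ is $g\ket{a_{k,x}}-\ii t_k\ket{b_k}$.
Because $\braket{a_{k,x}|b_k}$ is real, its norm is
\begin{equation}
\nu_k=\sqrt{g^2+t_k^2},
\end{equation}
which does not depend on $x$.
Write this component as $\nu_k\ket{y_{k,x}}$.

Measure the length $j$ and the indices $k_1,\dots,k_j$, but not the internal states.
The unnormalized state after the measurement is
\begin{equation}
\left(e^{-\frac12\sum_{k\in I}\nu_k^2}\,\frac{\nu_{k_1}\cdots\nu_{k_j}}{\sqrt{j!}}\right)
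\sum_x\ket x\ket{\phi_x}\ket{y_{k_1,x}}\cdots\ket{y_{k_j,x}}. \label{eq:post}
\end{equation}
The prefactor is independent of $x$.
It therefore suffices to map each $\ket{y_{k,x}}$ to $\ket0$ with no additional phase.

The index $k$ is now classical, so the controller reads $(c_k,d_k)$.
Prepare an ancilla in $(\sqrt g\ket0+\sqrt{t_k}\ket1)/\sqrt{g+t_k}$, apply $O_a$ or $-\ii O_b$ according to its value, and undo its preparation.
Starting from $\ket0$, this gives $\ket{y_{k,x}}$ with ancilla zero and with the known amplitude $\nu_k/(g+t_k)\ge1/\sqrt2$.
Lower this amplitude to $1/2=\sin(\pi/6)$ by rotating a second ancilla.
One round of amplitude amplification \cite{BHMT} raises it to $\sin(\pi/2)=1$.
We thus have a circuit, controlled by $x$, that prepares exactly $\ket{y_{k,x}}$ with $O(1)$ calls to $O_a$ and $O_b$.
Apply its inverse to each entry, and reset the measured registers.

This is exact for $j\le w$.
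Since $\|u_{I,x}+v_I\|\le2$, Eq.~(\ref{eq:tail}) bounds the error.
\end{proof}

\subsection{Phase oracle without QRAM}

Partition $[M]_0$ into $n=\lceil M/S\rceil$ intervals of at most $S$ indices, and set
\begin{equation}
N=\left\lceil\sigma\sqrt{S/M}\right\rceil,\qquad g=\frac{\sigma}{N\sqrt M}. \label{eq:param}
\end{equation}
Then $g^2S\le1$, so Lemmas \ref{lem:disp} and \ref{lem:erase} apply to every interval.

\medskip
\noindent\textbf{Algorithm 1} (applying $e^{\ii\Ls(x)}$).
Repeat the following round $N$ times.
\begin{enumerate}
\item Take one data state from the stock. If the stock is empty, first prepare $S$ of them by Lemma \ref{lem:prep}.
\item For each interval $I$ of the partition:
\begin{enumerate}
\item split off the list $\coh{v_I}$ by Lemma \ref{lem:split};
\item apply $D(u_{I,x})$ to this list by Lemma \ref{lem:disp};
\item erase this list by Lemma \ref{lem:erase}.
\end{enumerate}
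\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}]
It suffices to treat $\theta=1$.
For general $\theta$, regard $(x,\theta)$ as the parameter, and replace the two states by $\ket{a_{k,x}}(\theta\ket0+\sqrt{1-\theta^2}\ket1)$ and $\ket{b_k}\ket0$.

First suppose that all steps are ideal, with no cutoff.
Equations (\ref{eq:uv}) and (\ref{eq:param}) give
\begin{equation}
-{\rm Im}\langle u_{I,x},v_I\rangle
=g\sum_{k\in I}t_k\braket{a_{k,x}|b_k}
=\frac1{NM}\sum_{k\in I}\ell(k,x). \label{eq:phase}
\end{equation}
By Eq.~(\ref{eq:weyl}), step 2(b) applies the phase (\ref{eq:phase}) to $\ket x$ and leaves the list in the state $\coh{u_{I,x}+v_I}$.
Step 2(c) removes the list and preserves the phase, whatever the measurement outcomes are.
Summing over the intervals, one round applies $e^{\ii\Ls(x)/N}$ and uses up its data state.
Hence $N$ rounds apply $e^{\ii\Ls(x)}$.
The remaining stock is untouched, so the same holds for every later call.

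Next we bound the error.
There are $O(QNn+S)$ preparations, splittings, displacements and erasures.
Extend each truncated circuit to lists longer than $w$ in any way that is controlled by $x$.
Conditioned on $x$ and on earlier outcomes, the lists in the ideal run are in coherent states covered by the lemmas.
The error bounds are uniform in $x$, and different $x$ are orthogonal, so the bounds also hold for superpositions and entangled inputs.
Each actual step therefore differs from the ideal step by $O(2^{-w})$ on the ideal input.
Channels do not increase trace distance, so these errors add.
Taking $w=O(\log((QNn+S)/\delta))$ makes their sum at most $\delta$.

Finally, we prepare $\lceil QN/S\rceil$ batches at cost $\tO(M)$ each, and process $QNn$ intervals at cost $\tO(1)$ each.
The total is $\tO(M+QNM/S)$.
Since $N\le1+\sigma\sqrt{S/M}$, this gives Eq.~(\ref{eq:cost}).
The stock and the workspace occupy $\tO(S)$ qubits.
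\end{proof}

Under active error correction, an idle qubit also has a cost.
A polynomial speedup remains when this cost is included.

\begin{corollary}\label{cor:volume}
Suppose that Assumption \ref{ass:fact} holds, that $x$ has $\tO(1)$ bits, and that $M^{1/4}\le\sigma\le M$.
We can implement $Q$ calls to $O_L$ with error $\delta$ so that both the number of operations and the product of the qubit number and the quantum circuit depth are
$\tO\big(M+Q(\sigma^2M)^{1/3}\big)$.
\end{corollary}

\begin{proof}
Take $S=\lceil(\sigma^2M)^{1/3}\rceil$.
Then $M/\sigma^2\le S\le M$, and $Nn=O(\sigma\sqrt{M/S})=O(S)$.
In each call, split $N$ data states in parallel, each along a binary tree of intervals.
Copy the input in the computational basis to all $Nn$ lists, process the lists in parallel, and undo the copying.
This uses $\tO(S)$ qubits and depth $\tO(1)$.
The batches have total depth $\tO(\lceil QN/S\rceil M/S)=\tO(M/S+Q)$.
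\end{proof}

\subsection{Generating the target state and finding the credible interval}

We now build the walk operator from $O_L$.
To keep the dependence on the error logarithmic, we use Barker's smooth acceptance probability $A=1/(1+e^{z_\beta})$ \cite{Barker}.

\begin{lemma}\label{lem:coin}
Under Assumption \ref{ass:chain}, the rotation (\ref{eq:B}) for Barker's acceptance probability can be implemented to error $\eta$ with ${\rm polylog}(R/\eta)$ calls to $O_L$ and $\tO(1)$ other gates.
\end{lemma}

The proof is in Appendix \ref{app:coin}.

\begin{theorem}\label{th:MH}
Suppose that Assumptions \ref{ass:chain} and \ref{ass:fact} hold.
Let $1\le S\le M$ and $G=\sigma\sqrt{M/S}+M/S$.
With $\tO(S)$ qubits and no QRAM, we can do the following with probability at least $1-\delta$.
\begin{enumerate}
\item Generate $\ket P$ to error $\epsilon$ with $\tO\big(M+G\sqrt{\bar L/\Delta_{\rm min}}\big)$ operations.
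\item Given a coordinate with marginal distribution function $\Phi$ and a level $\alpha$, find a grid point $q$ with $|\Phi(q)-\alpha|\le\epsilon$, provided that some grid point satisfies this with $\epsilon/3$. This takes $\tO\big(M+G\sqrt{\bar L/\Delta_{\rm min}}/\epsilon\big)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Barker's rule satisfies detailed balance, and
\begin{equation}
\tfrac12\min\{1,e^{-z}\}\le\frac1{1+e^z}\le\min\{1,e^{-z}\}.
\end{equation}
Let $W$ and $W'$ be the MH and Barker transition matrices.
The Dirichlet form of $W'$ lies between half of that of $W$ and that of $W$.
The nontrivial eigenvalues of $1-W$ lie in $[\Delta_{\rm min},2-\Delta_{\rm min}]$, so those of $1-W'$ lie in $[\Delta_{\rm min}/2,2-\Delta_{\rm min}]$.
Thus $W'$ has absolute gap at least $\Delta_{\rm min}/2$.

Lemmas \ref{lem:QSA} and \ref{lem:coin} now solve the first task with $\tO(\sqrt{\bar L/\Delta_{\rm min}})$ calls to the ideal unitary $O_L$.
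For the second task, we follow \cite[Sec.~III D]{Miyamoto}.
Amplitude estimation \cite{BHMT} evaluates $\Phi$ to accuracy $\epsilon/3$ with $\tO(1/\epsilon)$ uses of the preparation circuit and its inverse.
Run a binary search, and stop when an estimate is within $2\epsilon/3$ of $\alpha$.
By monotonicity, the search never discards the promised grid point, so it stops at a valid $q$.

In both tasks, choose $\eta$ small enough that the rotation errors sum to a small multiple of $\epsilon\delta$.
Then replace all calls to $O_L$ by Theorem \ref{th:main}, with an error of the same order.
\end{proof}

Two applications of the second part give an equal-tailed credible interval.
Using Corollary \ref{cor:volume} in place of Theorem \ref{th:main} gives the last row of Table \ref{tbl}.

\subsection{Terms without a factorization}

For general bounded terms, Theorem \ref{th:main} still gives a smaller speedup.

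\begin{corollary}\label{cor:general}
Suppose that a circuit of size $\tO(1)$ computes $\ell(k,x)$ from $(k,x,d_k)$, and that $|\ell|\le\Lambda$ with $1\le\Lambda\le M$.
We can implement $Q$ calls to $O_L$ with error $\delta$, using $\tO(M)$ qubits and $\tO(M+Q\sqrt{\Lambda M})$ operations.
\end{corollary}

\begin{proof}
Let $K\in[M/\Lambda,2M/\Lambda)$ be a power of two.
Divide the terms into $O(\Lambda)$ blocks of size $K$, padding with zeros.
Let $f:[K]_0\to\{0,1\}$ be one bit of the records in one block, and put $\hat f(m)=\sum_jf(j)(-1)^{j\cdot m}$, where $j\cdot m$ is the bitwise inner product.
Then
\begin{equation}
\pi f(j)=\frac1K\sum_m\pi\hat f(m)(-1)^{j\cdot m},\qquad\frac1K\sum_m\hat f(m)^2\le K.
\end{equation}
Unless $f=0$, this is an instance of Assumption \ref{ass:fact} with parameter $j$, weights $\pi|\hat f(m)|$ and $\sigma\le\pi\sqrt K$.
Theorem \ref{th:main} gives the controlled phase $(-1)^{f(j)}$, and hence a coherent lookup in the block, at amortized cost $\tO(\sqrt K)$.
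The preprocessing, including the fast Walsh-Hadamard transform, costs $\tO(K)$.

Take a uniform superposition over a block, look up the record, rotate an ancilla to amplitude $\theta\ell/\Lambda$, and undo the lookup and the superposition.
This block-encodes $\theta\sum_{k\in\rm block}\ell(k,x)/(K\Lambda)$.
Lemma \ref{lem:sim} with $t=K\Lambda/M<2$ applies the block's share of the phase using $\tO(1)$ lookups.
All blocks together cost $\tO(\Lambda\sqrt K)=\tO(\sqrt{\Lambda M})$ per call.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now show that the trade-off in Theorem \ref{th:main} cannot be improved in general.
Repeated calls to $O_L$ produce states that are nearly orthogonal for most pairs of data sets, and a short instruction sequence together with $S$ qubits cannot produce so many of them.
The argument combines circuit counting, as in \cite{JaquesRattew}, with a dimension bound of the kind used for programmable gates \cite{NielsenChuang}.

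\begin{theorem}\label{th:lower}
Let $1\le S\le M/48$ and $0<\sigma\le\sqrt{SM}$, and put $r=\lceil3\sqrt{SM}/\sigma\rceil$.
There is an instance of Assumption \ref{ass:fact} with this $\sigma$, with $\log_2|\Omega|=O(S+\log M)$ and with $O_a$ given as a black box, for which the following holds.
Every procedure that implements $Q\ge r$ calls to $O_L$ with error $1/4$, using $S$ qubits besides the input register, performs
\begin{equation}
\tilde\Omega\left(Q\sigma\sqrt{M/S}\right)
\end{equation}
quantum operations in expectation for some calling algorithm.
Preprocessing and classical computation are not counted, and $\tilde\Omega$ hides only powers of $\log M$.
\end{theorem}

\begin{proof}
We fix $\theta=1$ and omit its register from the notation.
Put $\phi=r\sigma/M$ and $K=4^{S+2}$.
The hypotheses give
\begin{equation}
3\sqrt{S/M}\le\phi\le4\sqrt{S/M}<\frac\pi4,\qquad K\le2^{6S}\le2^{M/8}. \label{eq:phi}
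\end{equation}

\emph{The model.}
Let $|\Omega|=16K^2M$, and assign a string $h(x)\in\{\pm1\}^M$ to each $x\in\Omega$.
For data $s\in\{\pm1\}^M$, let $\ell(k,x)=\sigma h_k(x)s_k$.
This satisfies Assumption \ref{ass:fact} with $c_k=\sigma$, $\ket{a_{k,x}}=h_k(x)\ket0$ and $\ket{b_k}=s_k\ket0$.
Applying $O_L$ to the uniform superposition $\ket\Omega$ a total of $r$ times gives
\begin{equation}
\ket{\psi_s}=|\Omega|^{-1/2}\sum_xe^{\ii\phi\,h(x)\cdot s}\ket x.
\end{equation}
If the $h(x)$ are independent and uniform, then $\braket{\psi_s|\psi_{s'}}$ has mean $(\cos2\phi)^{d(s,s')}$, where $d$ is the Hamming distance.
By Hoeffding's inequality for the real and imaginary parts, it deviates from this mean by more than $1/K$ with probability at most $4e^{-|\Omega|/(4K^2)}=4e^{-4M}$.
There are at most $4^M$ pairs, so we can fix $h$ such that no pair deviates by more than $1/K$.
Using $0\le\cos2\phi\le e^{-2\phi^2}$ and Eq.~(\ref{eq:phi}), we obtain
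\begin{equation}
|\braket{\psi_s|\psi_{s'}}|\le e^{-9S/2}+\frac1K\le\frac2K
\qquad\text{whenever } d(s,s')\ge M/4. \label{eq:overlap}
\end{equation}

\emph{Short transcripts.}
A \emph{transcript} $\tau$ is a sequence of quantum operations together with their measurement outcomes.
Each entry can be described by ${\rm polylog}(M)$ bits.
There is thus a number $G_0=\tilde\Omega(M)$ such that at most $2^{M/16}$ transcripts have length less than $G_0$.
We call these transcripts short.

A transcript determines a linear operator $E_\tau$ on the input register and the $S$ qubits, and this operator does not otherwise depend on $s$.
Let $\Pi_\tau$ be the projector onto the span of the vectors
\begin{equation}
(1\otimes\bra{e'})\,E_\tau\,(\ket\Omega\otimes\ket e),\qquad e,e'\in\{0,1\}^S.
\end{equation}
Its rank is at most $4^S$.
If the input register starts in $\ket\Omega$ and $\tau$ occurs, then its final state is supported in the range of $\Pi_\tau$, whatever the initial state of the $S$ qubits was.
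We say that $\tau$ \emph{serves} $s$ if $\|\Pi_\tau\ket{\psi_s}\|^2\ge1/2$.

We claim that some $s$ is served by no short transcript.
Otherwise, one transcript $\tau$ serves at least $2^{15M/16}$ strings.
A Hamming ball of radius $M/4$ contains at most $2^{13M/16}$ strings, since the binary entropy of $1/4$ is less than $13/16$.
We can therefore greedily select $K\le2^{M/8}$ served strings $s^1,\dots,s^K$ with pairwise distances at least $M/4$.
By Eq.~(\ref{eq:overlap}), the Gram matrix of their states has norm at most 3.
Hence
\begin{equation}
8\cdot4^S=\frac K2\le{\rm Tr}\Big(\Pi_\tau\sum_{j=1}^K\ket{\psi_{s^j}}\bra{\psi_{s^j}}\Big)\le3\cdot4^S,
\end{equation}
which is a contradiction.
Fix an $s$ that is served by no short transcript.

\emph{The calling algorithm.}
Divide the calls into $\lfloor Q/r\rfloor$ groups of $r$ consecutive calls.
For each group, prepare a fresh copy of $\ket\Omega$, apply the $r$ calls to it, and keep the result.
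Since the error is at most $1/4$, each result has squared overlap at least $3/4$ with $\ket{\psi_s}$ on average.
Conditioned on a short transcript during the group, this squared overlap is less than $1/2$.
The transcript is therefore short with probability at most $1/2$, and the group takes at least $G_0/2$ operations in expectation.
Since $\lfloor Q/r\rfloor\ge Q\sigma/(8\sqrt{SM})$, the theorem follows.
\end{proof}

\section{Application: gravitational wave parameter estimation}\label{sec:GW}

We use the setting of \cite[Sec.~IV]{Miyamoto}.
The detector output $s$ consists of $M$ samples at interval $\Delta t$, the noise spectrum is $S_{\rm n}$, and the waveform is $h(\cdot,x)$.
For the frequencies $f_k=k/(M\Delta t)$, $1\le k<M/2$, define the whitened Fourier components
\begin{equation}
\hat s_k=\frac{\tilde s(f_k)}{\sqrt{S_{\rm n}(f_k)\Delta t}},\qquad
\hat h_k(x)=\frac{\tilde h(f_k;x)}{\sqrt{S_{\rm n}(f_k)\Delta t}}.
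\end{equation}
With $(h|s)=\frac4M\sum_k\hat h_k^*\hat s_k$, the negative log-likelihood is $-2{\rm Re}(h|s)+(h|h)$ up to a constant.
We keep the assumptions of \cite{Miyamoto} on the waveform.
These are that $\hat h_k(x)$ and $(h|h)$ are efficiently computable, and that a known bound $\gamma\ge\max_{k,x}|\hat h_k(x)|$ is $O(\rho)$, where $\rho$ is the signal-to-noise ratio.
We drop the assumption that $\hat s$ is stored in QRAM.

The term $-2{\rm Re}(h|s)$ satisfies Assumption \ref{ass:fact} with
\begin{equation}
c_k=8\gamma|\hat s_k|,\qquad
\ket{a_{k,x}}=\frac1\gamma\begin{pmatrix}-{\rm Re}\,\hat h_k(x)\\-{\rm Im}\,\hat h_k(x)\\\sqrt{\gamma^2-|\hat h_k(x)|^2}\end{pmatrix},\qquad
\ket{b_k}=\frac1{|\hat s_k|}\begin{pmatrix}{\rm Re}\,\hat s_k\\{\rm Im}\,\hat s_k\\0\end{pmatrix}.
\end{equation}
We set $c_k=0$ for the other indices, and choose the states arbitrarily when $c_k=0$.
It follows that $\sigma=4\gamma\sqrt{(s|s)}$.
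For Gaussian noise and $\rho=O(\sqrt M)$, we have $(s|s)=O(M)$ with high probability, so $\sigma=O(\rho\sqrt M)$.
This is the same bound as in \cite{Miyamoto}, so the factorization loses nothing here.

Under Assumption \ref{ass:chain} and for $\rho\ge1$, Theorem \ref{th:MH} with $S=M$ finds a credible interval with
\begin{equation}
\tO\left(M+\frac{\rho M^{1/2}\bar L^{1/2}}{\Delta_{\rm min}^{1/2}\,\epsilon}\right)
\end{equation}
operations in total.
With $\tO(S)$ qubits, the cost of a walk step is $\tO(\rho M/\sqrt S)$.
If idle qubits are charged, Corollary \ref{cor:volume} gives $\tO((\rho M)^{2/3})$ per step.
Exact summation costs order $M$ per step in both measures.
This comparison concerns methods that treat the waveform as a black box, and classical methods that exploit its particular form can be faster.

\section{Summary}\label{sec:sum}

For factorized log-likelihoods, we have shown that QMCI over classical data needs no QRAM.
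After nearly linear preprocessing, a coherent evaluation of the likelihood phase takes $\tO(\sigma)$ amortized operations when $\sigma\ge1$ and $\tO(M)$ qubits are available.
The speedup in the data size proposed in \cite{Miyamoto} for GW parameter estimation therefore holds for the total number of operations.
With fewer qubits the cost rises to $\tO(\sigma\sqrt{M/S})$, and this is optimal for black-box models in the stated range.

Two questions remain open.
For bounded terms without a factorization, we obtain only $\tO(\sqrt{\Lambda M})$ operations per call, compared with $\tO(\Lambda)$ using QRAM.
Also, the model in our lower bound has a number of parameter bits that grows with $S$, so a better trade-off may exist for models with few parameters.

\appendix

\section{Proof of Lemma \ref{lem:disp}}\label{app:disp}

Write $u=u_{I,x}$, so that $\|u\|=g\sqrt{|I|}\le1$.
Let $\Pi$ be the projector onto lists of length at most $w$, and put $X=C_u-C_u^\dagger$ and $X_w=\Pi X\Pi$.

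We first implement $e^{X_w}$.
The state $u/\|u\|$ is prepared by a uniform superposition over $I$ and one call to $O_a$.
Consider the following circuit.
\begin{enumerate}
\item Prepare an ancilla $l$ in the uniform superposition over $[w]_0$.
\item Set a failure flag unless the register holds a valid list whose length $j$ satisfies $l\le j<w$.
\item Rotate a further ancilla so that its amplitude on $\ket0$ is $\|u\|/\sqrt{j+1}$.
\item If the flag is not set, prepare $u/\|u\|$ in slot $j+1$, move it to slot $l+1$ by a cyclic shift of slots $l+1,\dots,j+1$, and increase the counter.
\item Undo the preparation of $l$.
\end{enumerate}
By Eq.~(\ref{eq:create}), this circuit block-encodes $\Pi C_u\Pi/w$.
An equal-weight combination of the circuit and its inverse, with phases $-\ii$ and $\ii$, block-encodes the Hermitian matrix $-\ii X_w/(2w)$.
Lemma \ref{lem:sim} with $t=2w$ then implements $e^{X_w}$ to error $2^{-w}$ with $\tO(1)$ operations.
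The parameter $x$ enters only as a control of $O_a$.

It remains to compare $e^{X_w}$ with $D(u)=e^X$.
On lists of length at most $j$, both $X$ and $X_w$ have norm at most $2\sqrt{j+1}$, and they increase the length by at most one.
For a unit vector $\psi$ of length $j$, both $\|X^m\psi\|$ and $\|X_w^m\psi\|$ are thus at most
\begin{equation}
2^m\sqrt{\frac{(j+m)!}{j!}}\le2^m2^{(j+m)/2}\sqrt{m!}.
\end{equation}
In particular, the exponential series converge on $\psi$.
Moreover, $X^m\psi=X_w^m\psi$ if $j+m\le w$.
For $\|y\|\le1$, the component of $\coh y$ of length $j$ has norm at most $1/\sqrt{j!}$.
Therefore
\begin{equation}
\left\|(e^X-e^{X_w})\coh y\right\|
\le2\sum_{j+m>w}\frac{2^{j/2}\,8^{m/2}}{\sqrt{j!\,m!}}
\le2^{-w}\sum_{j,m\ge0}\frac{8^{j/2}\,32^{m/2}}{\sqrt{j!\,m!}}
=O(2^{-w}).
\end{equation}
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:coin}}\label{app:coin}

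The required angle is $\varphi(z)=\arctan e^{-z/2}$ at $z=z_\beta(x,y)$.
It satisfies $\varphi(0)=\pi/4$ and $\varphi'(z)=-1/(4\cosh(z/2))$.
Integrating the Fourier transform
\begin{equation}
\int_0^\infty\frac{\cos(z\omega)}{\cosh(\pi\omega)}\,d\omega=\frac1{2\cosh(z/2)}
\end{equation}
in $z$, and substituting $\omega=e^t$, we obtain
\begin{equation}
\varphi(z)=\frac\pi4-\frac12\int_{-\infty}^\infty\frac{\sin(ze^t)}{\cosh(\pi e^t)}\,dt.
\end{equation}
We may assume $\eta<1/3$.
For $|z|\le R$, restricting the integral to $\eta/R\le e^t\le\log(1/\eta)$ changes it by $O(\eta)$.
The remaining interval has length $O(\log(R/\eta))$, and on it the integrand has derivative $O(R\log(1/\eta))$.
A Riemann sum with ${\rm poly}(R/\eta)$ equally spaced nodes therefore gives a real function $\tilde\varphi$ with $|\tilde\varphi-\varphi|=O(\eta)$.

Prepare a uniform superposition over the nodes $t$ and over a sign.
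By Eq.~(\ref{eq:z}), the phase $e^{\pm\ii ze^t}$ can be applied with arithmetic and $m=\lceil\log(1/\eta)\rceil$ calls to $O_L$ on each of $x$ and $y$, with $|\theta|=\beta e^t/m\le1$.
Multiply by $\mp\ii$, rotate an ancilla to amplitude $1/\cosh(\pi e^t)$, and undo the superposition.
This block-encodes the average of the integrand over the nodes.

Combining this with the constant $\pi/4$ gives a block-encoding of the diagonal operator $\tilde\varphi/\lambda$, where $\lambda=O(\log(R/\eta))$.
Tensor it with $Y$ on the coin, and apply Lemma \ref{lem:sim} for time $-\lambda$.
The result is $e^{-\ii\varphi Y}$ up to error $O(\eta)$, and rescaling $\eta$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{Miyamoto} K. Miyamoto, Quantum Metropolis-Hastings algorithm with the target distribution calculated by quantum Monte Carlo integration, arXiv:2303.05640.
\bibitem{Szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, Proc. FOCS 2004, p. 32.
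\bibitem{HarrowWei} A. W. Harrow and A. Y. Wei, Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions, Proc. SODA 2020; arXiv:1907.09965.
\bibitem{Montanaro} A. Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A \textbf{471}, 20150301 (2015).
\bibitem{Ozgul} G. Ozgul, X. Li, M. Mahdavi, and C. Wang, Quantum speedups for sampling and non-convex optimization with stochastic oracles, arXiv:2504.03626.
\bibitem{GLM} V. Giovannetti, S. Lloyd, and L. Maccone, Quantum random access memory, Phys. Rev. Lett. \textbf{100}, 160501 (2008).
\bibitem{JaquesRattew} S. Jaques and A. G. Rattew, QRAM: A survey and critique, arXiv:2305.10310.
\bibitem{LKS} G. H. Low, V. Kliuchnikov, and L. Schaeffer, Trading T gates for dirty qubits in state preparation and unitary synthesis, arXiv:1812.00954.
\bibitem{Cesa} F. Cesa, H. Bernien, and H. Pichler, Resource-state quantum RAM for fast and error-correctable queries, arXiv:2503.19172.
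\bibitem{Dalzell} A. M. Dalzell \emph{et al.}, A distillation-teleportation protocol for fault-tolerant QRAM, arXiv:2505.20265.
\bibitem{Jain} S. Jain, A. M. Dalzell, and C. T. Hann, Scalable passive QRAM, arXiv:2610.03700.
\bibitem{Harrow} A. W. Harrow, Small quantum computers and large classical data sets, arXiv:2004.00026.
\bibitem{Beals} R. Beals \emph{et al.}, Efficient distributed quantum computing, Proc. R. Soc. A \textbf{469}, 20120686 (2013).
\bibitem{Kretschmer} W. Kretschmer, Quantum mass production theorems, arXiv:2212.14399.
\bibitem{Huggins} W. J. Huggins, T. Khattar, and N. Wiebe, Productionizing quantum mass production, arXiv:2506.00132.
\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, Quantum principal component analysis, Nat. Phys. \textbf{10}, 631 (2014).
\bibitem{Kimmel} S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, Hamiltonian simulation with optimal sample complexity, npj Quantum Inf. \textbf{3}, 13 (2017).
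\bibitem{Sorensen} A. S{\o}rensen and K. M{\o}lmer, Entanglement and quantum computation with ions in thermal motion, Phys. Rev. A \textbf{62}, 022311 (2000).
\bibitem{Gidney} C. Gidney, Halving the cost of quantum addition, Quantum \textbf{2}, 74 (2018).
\bibitem{Cirac} J. I. Cirac, W. D\"ur, B. Kraus, and M. Lewenstein, Entangling operations and their implementation using a small amount of entanglement, Phys. Rev. Lett. \textbf{86}, 544 (2001).
\bibitem{BCG} D. W. Berry, R. Cleve, and S. Gharibian, Gate-efficient discrete simulations of continuous-time quantum query algorithms, Quantum Inf. Comput. \textbf{14}, 1 (2014).
\bibitem{LowChuang} G. H. Low and I. L. Chuang, Hamiltonian simulation by qubitization, Quantum \textbf{3}, 163 (2019).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, Proc. STOC 2019, p. 193.
\bibitem{Glauber} R. J. Glauber, Coherent and incoherent states of the radiation field, Phys. Rev. \textbf{131}, 2766 (1963).
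\bibitem{GroverRudolph} L. Grover and T. Rudolph, Creating superpositions that correspond to efficiently integrable probability distributions, arXiv:quant-ph/0208112.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Barker} A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, Aust. J. Phys. \textbf{18}, 119 (1965).
\bibitem{NielsenChuang} M. A. Nielsen and I. L. Chuang, Programmable quantum gate arrays, Phys. Rev. Lett. \textbf{79}, 321 (1997).
\end{thebibliography}

\end{document}
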